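# The Cost of Dropping Stragglers: Minimax Regret of Deadline-Based Client Selection for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deadline-based Hierarchical Federated Learning (HFL), an Edge Server (ES) drops late updates, so the Network Operator (NO) never learns by how much a straggler missed the deadline. The Context-aware Online Client Selection (COCS) policy of Qu et al. has regret $\tilde O(T^{(2\alpha+2)/(3\alpha+2)})$ in this setting under an $\alpha$-Hölder condition. In this paper, we determine the minimax regret of the underlying latency model up to logarithmic factors, jointly in the horizon, network size, budget, coverage overlap, smoothness and feedback. For a fixed network, the optimal exponent of $T$ is $\frac{2\alpha+1}{3\alpha+1}$ with the one-bit feedback used by COCS, and $\frac{\alpha+1}{2\alpha+1}$ when arrival times are recorded. Our main lower bound shows that losing the late arrival times can multiply the learning time by the number of candidate links per selected client. For example, selecting $k$ of $N$ clients with arbitrary latency laws has minimax regret $\tilde\Theta(N\sqrt T)$ for large $T$, in place of the usual $\tilde\Theta(\sqrt{kNT})$. If arrivals are logged for a grace period $g$ after the deadline, it becomes $\tilde\Theta(\sqrt{kNT}+\min\{N\sqrt T,N/g\})$.

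## I. Introduction

Federated Learning (FL) [1] trains a shared model on data that stays with the clients, and HFL [2] places ESs between those clients and the cloud. To keep slow clients from stalling a round, each ES sets a deadline and drops the updates that miss it. NO pays for every client it selects, so it must learn which client-ES pairs are likely to be on time.

Qu et al. [3] model this task as a contextual combinatorial bandit with time-varying connections and a budget on each ES. The context of a pair consists of its download rate and computation resources. Their COCS policy has regret $O(T^{(2\alpha+2)/(3\alpha+2)}\log T)$, and they give no lower bound.

Their analysis treats the participation probability as an arbitrary Hölder function, but their latency model has more structure. The context determines the download and computation times, and hence the *slack* left for uploading. A client participates exactly when its upload time fits in this slack. The participation probability is therefore a distribution function, and an on-time arrival reveals a sample from it. On the other hand, nothing beyond the slack is visible. A pair that has always failed may succeed with slightly more slack, and it may leave the coverage area before NO finds out.

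In this paper, we determine what this structure gains and what the censoring costs. Our contributions are as follows.

1) We prove a regret lower bound for one-bit acknowledgements, and for timestamps with any grace period. It contains a factor that is absent without censoring. This factor is as large as the number $\nu$ of available pairs per selection slot, unless the latency laws are very smooth or the ES listens past the deadline.

2) We design a policy, called Slack-Aware Client Selection (SACS), that matches the lower bound up to logarithmic factors in all parameters. In the Lipschitz case, the $T^{4/5}$ bound of COCS improves to $T^{3/4}$ with acknowledgements and to $T^{2/3}$ with timestamps. Neither exponent can be improved.

3) We transfer both bounds to the square-root utility used for non-convex HFL, provided that the Oracle fills a constant fraction of the slots with participants.

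Section II reviews related work, and Section III states the model. Sections IV and V give the lower and upper bounds. Section VI treats non-convex HFL, and Section VII concludes.

## II. Related Work

Three lines of work are relevant: contextual bandits, censored feedback, and bandits with hidden changes.

COCS builds on the framework of [4]. For unstructured Hölder rewards in two dimensions, the standard rate is $T^{(\alpha+2)/(2\alpha+2)}$; see [5], and [6] for combinatorial Lipschitz problems. Our exponents are smaller, except for acknowledgements with $\alpha=1$, where they agree. Dey et al. [7] study monotone rewards with i.i.d. contexts, and their lower bound for $K$ arms and a scalar context is $\Omega(K^{1/3}T^{2/3})$. With arbitrary contexts and availability, we find the rate $(KT)^{2/3}$. Qin and Zhang [8] extend SquareCB [9] to semi-bandits, with a bound that is optimal in the worst case over finite function classes. We use their log-barrier selection rule. Our weight update follows the betting idea of defensive forecasting [10], and ignoring errors below the approximation level is an idea from [11].

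The closest model is the threshold bandit of Abernethy, Amin and Zhu [12], where one arm is chosen and its sample is compared with a revealed threshold. They show that the uncensored problem is essentially an ordinary bandit, and they give censored guarantees for favorably ordered thresholds. We allow any order, together with time-varying availability, and obtain matching bounds. Han, Zhou and Weissman [13] estimate a distribution function interval by interval in first-price auctions. Our timestamp estimator adapts that idea, merging the intervals into logarithmically many layers so that approximation errors do not accumulate.

Each phase of our lower bound uses the standard change of measure of [14]. Forcing a learner to keep testing for a hidden change is familiar from apple tasting [15] and non-stationary bandits [16], and staircase constructions appear in rising bandits [17]. The additional step here is to obtain up to $\nu$ hard phases from each increment of a fixed distribution function, even when timestamps are observed.

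## III. System Model and Problem Formulation

### A. Network and Cost of Client Selection

There are $N$ clients and $M$ ESs. In round $t$, NO sees a set $A^t$ of available client-ES pairs, in which each client appears at most $\omega\in\{1,\dots,M\}$ times. Each client announces a price of at least $c^{\min}$. A set $S\subseteq A^t$ is *feasible* if it uses no client twice and costs at most $B\ge c^{\min}$ on each ES. Let $\mathcal S^t$ be the family of feasible sets, and put

$$
b=\lfloor B/c^{\min}\rfloor,\qquad k=\min\{N,Mb\},\qquad \kappa=\frac{NM}{k},\qquad \nu=\frac{N\omega}{k}.
$$

Thus there are at most $k$ selection slots. Per slot, there are $\kappa$ pairs to learn and at most $\nu$ candidates in a round. We assume throughout that $\nu\ge2$, which holds whenever $\omega\ge2$.

### B. Deadline Based HFL

As in [3], the training time is $\tau_{\rm DT}+\tau_{\rm LC}+\tau_{\rm UT}$, the sum of the download, computation and upload times. The first two terms are known before selection. We describe the context of a pair $e$ by its download rate $x_e^t$ and its slack $s_e^t=\tau_{\rm dead}-\tau_{\rm DT}-\tau_{\rm LC}$, both rescaled to $[0,1]$.

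The upload time $U_e^t$ is measured on the same scale as the slack, with values below $0$ recorded as $0$. It has an unknown distribution function $F_e(\cdot\mid x_e^t)$, which depends on the channel but not on the computation resources. Upload times are independent across pairs and rounds. The participation indicator and its mean are

$$
X_e^t=\mathbf 1\{U_e^t\le s_e^t\},\qquad p_e^t=F_e(s_e^t\mid x_e^t).
$$

**Assumption 1** (Hölder Condition). For known $\alpha,\beta\in(0,1]$, $L_x\ge0$ and $L_s\in[1,\infty]$, and all $x,x',s,s'\in[0,1]$,

$$
|F_e(s\mid x)-F_e(s\mid x')|\le L_x|x-x'|^\alpha,\qquad |F_e(s\mid x)-F_e(s'\mid x)|\le L_s|s-s'|^\beta .
$$

The value $L_s=\infty$ means that no smoothness in the slack is assumed. When rates and resources lie in compact positive ranges, our coordinates are a bi-Lipschitz change of those in [3]. The condition of [3] then corresponds to $\beta=\alpha$.

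We consider two kinds of feedback on the selected pairs.

- **Acknowledgements.** NO observes $X_e^t$. This is the feedback used by COCS.
- **Timestamps with grace period $g\in[0,1]$.** NO observes $U_e^t$ if $U_e^t\le s_e^t+g$, and otherwise learns only that it is larger. Updates that arrive during the grace period earn no utility.

The case $g=0$ describes an ES that records the arrival times of the updates it accepts.

### C. Oracle Solution and Regret

An *instance* consists of the laws $F_e$ and an arbitrary sequence of available sets, prices and contexts. The sequence is fixed in advance and revealed round by round.

For strongly convex HFL, the utility in [3] is the number of participants divided by $M$. We omit the factor $1/M$. With $p^t(S)=\sum_{e\in S}p_e^t$, the regret is

$$
R(T)=\sum_{t=1}^T\Big(\max_{S\in\mathcal S^t}p^t(S)-\mathbb E\,p^t(S^t)\Big).
$$

Let $R^*_{\rm ack}(T)$ and $R^*_g(T)$ be the minimax regrets over randomized policies.

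For an accuracy $\epsilon\in(0,1/4]$, define

$$
h=\max\{1,(L_x/\epsilon)^{1/\alpha}\},\qquad H=(L_s/\epsilon)^{1/\beta},\qquad \Lambda_g=\max\big\{1,\min\{\nu,\ \epsilon H,\ \epsilon/g\}\big\},
$$

where $\epsilon/0=\infty$. Note that $\epsilon H\ge1$. Our results are stated through the *learning times*

$$
T_g(\epsilon)=\frac{\kappa h\Lambda_g}{\epsilon^2},\qquad T_{\rm ack}(\epsilon)=\frac{\kappa h\Lambda_0}{\epsilon^3}.\tag{1}
$$

We will show that these are the horizons at which the optimal regret per slot and round is $\tilde\Theta(\epsilon)$. The factor $\Lambda_g$ is the cost of censoring. The subscript $\bullet$ stands for either kind of feedback.

## IV. Regret Lower Bound for Strongly Convex HFL

### A. Construction of Hard Networks

In our construction the slack increases slowly. At each step, about a $1/\nu$ fraction of the pairs become slightly better than a known safe alternative. Censoring hides which pairs these are until the step is reached. They then leave coverage, and NO must search again. Since few pairs are used up at each step, the search can be repeated $\nu$ times while each distribution function rises only once.

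We first fix the topology. All prices equal $c^{\min}$.

**Lemma 1** (Safe and risky pairs). *Let $G=\lfloor M/\omega\rfloor$. There are an integer $k'\ge k/4$, a set $D_0$ of safe pairs, and sets $D_1,\dots,D_G$ of risky pairs, all disjoint, such that for every $\gamma\ge1$:*

*(a) $|D_\gamma|\ge\nu k/12$.*

*(b) Each client is in at most $\omega$ pairs of $D_0\cup D_\gamma$, and each ES is in at most $\nu b$ pairs of $D_\gamma$.*

*(c) Feasible subsets of $D_0\cup D_\gamma$ have size at most $k'$. Every feasible subset of $D_\gamma$ can be completed by safe pairs to a feasible set of size $k'$.*

*Proof.* See Appendix A. □

Fix $\epsilon$. We first treat timestamps with $g\le\epsilon$, and acknowledgements, for which we set $g=0$. Let

$$
P=\lfloor\Lambda_g\rfloor,\qquad K=\Big\lfloor\frac1{3\epsilon}\Big\rfloor,\qquad \delta=\frac\epsilon P,\qquad \Delta=\frac\epsilon4,\qquad q=\frac1{8\nu}.
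$$

Then $P\le\nu$ and $\delta\ge\max\{g,1/H\}$. For $0\le i<K$, *level* $i$ is the interval $[3\epsilon i,3\epsilon(i+1)]$. It contains the intervals

$$
I_{i,j}=3\epsilon i+[(2j-2)\delta,\ (2j-1)\delta],\qquad 1\le j\le P+1,
$$

which are separated by gaps of length $\delta$. Let $s_{i,j}$ be the right endpoint of $I_{i,j}$. The *sites* are $x_a=a/h$ for $1\le a\le\lfloor h\rfloor$.

**Latency laws.** For each risky pair $e$, site $a$ and level $i$, draw an independent variable $Z_{e,a,i}$. It is geometric on $\{1,2,\dots\}$ with success probability $q$, capped at $P+1$.

- At site $x_a$, a risky pair has mass $1/4$ at $0$, and mass $2\Delta$ spread uniformly on $I_{i,Z_{e,a,i}}$ for each $i$. Its law is interpolated linearly between sites and is constant beyond the extreme sites.
- Every other pair has, for all $x$, mass $1/4+\Delta$ at $0$, and mass $2\Delta$ spread uniformly on each $I_{i,P+1}$.

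The remaining mass is placed at $3$, where it is never observed. All these distribution functions lie in $[1/4,1/2]$ on $[0,1]$.

**Network sequence.** The rounds are divided into phases $(\gamma,a,i,j)$ with $1\le\gamma\le G$ and $1\le j\le P$, taken in lexicographic order. In such a phase, every context is $(x_a,s_{i,j})$, and the available set is

$$
D_0\cup\{e\in D_\gamma: Z_{e,a,i}\ge j\}.
$$

Each phase lasts $w=\lfloor\nu/(2\chi)\rfloor$ rounds, where $\chi=\epsilon$ for timestamps and $\chi=2\epsilon^2$ for acknowledgements. After the last phase, only $D_0$ is available.

**Long grace periods.** If $g>\epsilon$, then $\Lambda_g=1$. We use the same construction with $P=K=1$, $\chi=2\epsilon^2$ and simpler laws. At $x_a$, a risky pair has mass $1/4+2\Delta\mathbf 1\{Z_{e,a,0}=1\}$ at $0$. Every other pair has mass $1/4+\Delta$ at $0$. The remaining mass is at $3$.

### B. Performance Analysis

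**Lemma 2** (Validity). *Every realization of the construction satisfies Assumption 1.*

*Proof.* See Appendix B. □

**Lemma 3** (Regret of a phase). *For every policy, phase and $w'\le w$, the regret in the first $w'$ rounds of the phase, averaged over $Z$, is at least $\epsilon kw'/1000$.*

*Proof.* See Appendix C. □

**Theorem 1** (Regret lower bound). *For either kind of feedback, every $T$ and every $\epsilon\in(0,1/4]$,*

$$
R^*_\bullet(T)\ \ge\ 10^{-6}\,\epsilon k\,\min\{T,\ T_\bullet(\epsilon)\}.
$$

*Moreover, if $L_s=\infty$, then $R^*_{\rm ack}(T)\ge kT/512$.*

*Proof.* See Appendix D. □

The bound holds even though all clients have the same price and, in each round, the same context.

## V. Slack-Aware Client Selection Policy for Strongly Convex HFL

### A. The SACS Policy

SACS takes $T$ and $\epsilon$ as inputs. Put $\ell=4\ln(NMT)$ and $\lambda=\ell\epsilon/\nu$. For $r\ge1$ binary observations with average $\hat p$, define

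$$
\mathrm{lo}=\big(\sqrt{\hat p}-\sqrt{\ell/r}\big)_+^2,\qquad \mathrm{up}=\big(\sqrt{\hat p}+\sqrt{\ell/r}\big)^2.\tag{2}
$$

For $J\ge1$, let $\Gamma_J=\{0,1/\lceil J\rceil,\dots,1\}$, so that $|\Gamma_J|\le J+2\le3J$. For acknowledgements we assume $L_s<\infty$.

**Initialization Phase:** Split the range of $x$ into $\lceil h\rceil$ equal intervals. A *unit* is a pair together with one of these intervals, so there are at most $2\kappa kh$ units. Each unit keeps its own data.

**Estimation Phase:** Each available pair receives an index $\theta_e^t$ from the unit that contains its download rate. We fix a unit and drop $e$ from the notation.

With timestamps, each round in which the unit is available has a *query* $\sigma_t$ and a *window* $v_t$, specified below. Both are functions of the slack $s_t$, and $\sigma_t\le v_t\le s_t+g$. Let $C_t(u)$ count the rounds $i<t$ in which the unit was selected and $v_i\ge u$. Define the layers

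$$
W_j=\{u\in[0,\sigma_t]:2^j\le C_t(u)<2^{j+1}\},\qquad j\ge0.
$$

A nonempty layer is an interval that contains its right endpoint $c_j$. Each of the $r_j=C_t(c_j)$ earlier selections with $v_i\ge c_j$ reveals whether $U_i\in W_j$. Apply (2) to these indicators and set

$$
\mathrm{Lo}_t=\sum_j\mathrm{lo}_j,\qquad \mathrm{Up}_t=\min\Big\{1,\sum_j\mathrm{up}_j\Big\},
$$

except that $\mathrm{Up}_t=1$ when $C_t(\sigma_t)=0$.

The parameters determine which of four index rules is used.

1. *Timestamps, $\Lambda_g=\nu$.* Take $\sigma_t=v_t=s_t$ and $\theta_t=\mathrm{Lo}_t$.

2. *Timestamps, $\Lambda_g<\nu$.* Let $J=\min\{H,1/g\}$, so that $J\le\Lambda_g/\epsilon$. If $J=H$, let $\sigma_t=v_t$ be $s_t$ rounded down to $\Gamma_J$. Otherwise, let $\sigma_t=s_t$ and let $v_t$ be $s_t$ rounded up to $\Gamma_J$. Take $\theta_t=\mathrm{Up}_t$.

3. *Acknowledgements, $\Lambda_0<\nu$.* Let $\sigma_t$ be $s_t$ rounded down to $\Gamma_H$. Apply (2) to the earlier acknowledgements with the same rounded slack, and take $\theta_t=\min\{1,\mathrm{up}\}$. If there are none, take $\theta_t=1$.

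4. *Acknowledgements, $\Lambda_0=\nu$.* Define $\sigma_t$ as in Rule 3, and put $\eta=\epsilon/\nu$. Let $\mathcal G$ be the set of nondecreasing maps $\Gamma_H\to\epsilon\mathbb Z\cap[0,1]$, with initial weights $w_1(f)=1$. Choose $\theta_t\in[-\eta,1]$ such that
$$
\sum_fw_t(f)\,(f(\sigma_t)-\theta_t)_+=\eta\sum_fw_t(f).\tag{3}
$$
A solution exists by the intermediate value theorem.

**Selection Phase:** Discard the pairs that belong to no feasible set. Following [8], draw $S^t$ from a distribution on $\mathcal S^t$ whose marginals $\pi_e$ maximize

$$
\sum_e\big(\theta_e^t\pi_e+\lambda\ln\pi_e\big).\tag{4}
$$

**Update Phase:** Each selected unit stores its feedback. Under Rule 4, it multiplies each weight $w_t(f)$ by

$$
1+\tfrac14(f(\sigma_t)-\theta_t)_+(X_t-\theta_t).
$$

Rule 1 makes no optimistic allowance for slack that has never been tested. The barrier in (4) supplies the exploration that finds any mass hidden there.

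### B. Performance Analysis

Define the *charge* of a pair by

$$
\psi_e^t=\theta_e^t-p_e^t+\frac{(p_e^t-\theta_e^t-4\ell\epsilon)_+^2}{4\lambda}.
$$

**Lemma 4** (Regret of a round). *Conditionally on the past, the expected regret of round $t$ is at most $5\ell\epsilon k+\sum_e\pi_e\psi_e^t$.*

*Proof.* See Appendix E. □

**Lemma 5** (Charge of a unit). *Let $\mathcal L=\ell^2$ for timestamps and $\mathcal L=\ell^2+\ln H$ for acknowledgements. There are events $\mathcal E_t$, determined before round $t$, with $\mathbb P(\mathcal E_t^c)\le1/T$ and the following property. For each unit, if $m$ is its expected number of selections, then*

$$
\mathbb E\sum_{t:\ \text{unit selected}}\mathbf 1_{\mathcal E_t}\,\psi^t\ \le\ 12\ell\epsilon m+76\,\mathcal L\,\frac{\epsilon\,T_\bullet(\epsilon)}{\kappa h}.
$$

*Proof.* See Appendix F. □

**Theorem 2** (Regret upper bound). *On every instance, SACS satisfies*

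$$
R(T)\le170\,\mathcal L\,\epsilon k\,\max\{T,\ T_\bullet(\epsilon)\}.
$$

*Proof.* The rounds in which $\mathcal E_t$ fails contribute at most $k$ in expectation. There are at most $kT$ selections and $2\kappa kh$ units. Lemmas 4 and 5 therefore give

$$
R(T)\le k+17\ell\epsilon kT+152\,\mathcal L\epsilon kT_\bullet(\epsilon).
$$

The claim follows because $\epsilon T_\bullet(\epsilon)\ge1$. □

**Theorem 3** (Minimax regret). *Let $\epsilon_T$ be the smallest $\epsilon\in(0,1/4]$ with $T_\bullet(\epsilon)\le T$, or $1/4$ if there is none. Then, with $\mathcal L$ evaluated at $\epsilon_T$,*

$$
10^{-6}\,\epsilon_TkT\ \le\ R^*_\bullet(T)\ \le\ 170\,\mathcal L\,\epsilon_TkT .
$$

*Proof.* The function $T_\bullet$ is continuous and decreasing, and it diverges at $0$. If $T_\bullet(1/4)\le T$, then $T_\bullet(\epsilon_T)=T$ and Theorems 1 and 2 apply. Otherwise, use Theorem 1 and $R(T)\le kT$. □

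Solving (1) for $\epsilon_T$ gives explicit rates. Below, $\tilde\Theta$ hides absolute constants and the factor $\mathcal L$.

**Corollary 1** (The smoothness setting of COCS). *Let $\beta=\alpha$ and $L_x=L_s=1$. The minimax regret is $\tilde\Theta(kT\min\{1,\rho\})$, where $\rho$ is given by the following table.*

| Feedback | $\rho$ | Exponent of $T$ for a fixed network |
|---|---|---|
| Acknowledgements | $\min\{(\kappa\nu/T)^{\frac{\alpha}{3\alpha+1}},\ (\kappa/T)^{\frac{\alpha}{2\alpha+2}}\}$ | $\frac{2\alpha+1}{3\alpha+1}$ |
| Timestamps, $g=0$ | $\min\{(\kappa\nu/T)^{\frac{\alpha}{2\alpha+1}},\ (\kappa/T)^{\frac{\alpha}{\alpha+2}}\}$ | $\frac{\alpha+1}{2\alpha+1}$ |
| Timestamps, $g\ge(\kappa/T)^{\frac{\alpha}{2\alpha+1}}$ | $(\kappa/T)^{\frac{\alpha}{2\alpha+1}}$ | $\frac{\alpha+1}{2\alpha+1}$ |

The last row includes $g=1$, where the whole range of slacks is observed. Thus a grace period that vanishes as $T$ grows already removes the cost of censoring, up to logarithmic factors.

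**Corollary 2** (Selecting $k$ of $N$ clients). *Let $M=1$, $k\le N/2$, $L_x=0$ and $\beta=1$. If $L_s\ge T$, including $L_s=\infty$, then*

$$
R_g^*(T)=\tilde\Theta\Big(\min\Big\{kT,\ \sqrt{kNT}+\min\{N\sqrt T,\ N/g\}\Big\}\Big).
$$

*If $L_s=T$, then $R^*_{\rm ack}(T)=\tilde\Theta\big(\min\{kT,\ k^{1/3}(NT)^{2/3}\}\big)$.*

The term $\sqrt{kNT}$ is the usual semi-bandit rate [18]. For $g=0$ and $T\ge(N/k)^2$, the regret is instead linear in $N$ and does not depend on the budget.

### C. Complexity Analysis

Rules 1–3 store at most one record per selection. Under Rule 4, the weights are products of factors attached to single grid points. The distribution of $f(\sigma_t)$ needed in (3) can therefore be computed by dynamic programming in $O(H/\epsilon)$ arithmetic operations.

Problem (4) is a concave program over the convex hull of the feasible sets. Linear optimization over this hull is the NP-hard problem P2 of [3], which COCS also assumes can be solved. Theorem 2 is a statistical guarantee, and we do not claim polynomial running time for general prices.

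## VI. Bounds for Non-convex HFL

For non-convex HFL, [3] uses a square-root utility. As in Appendix D of that paper, we evaluate it at the participation probabilities, which gives $\sqrt{p^t(S)/M}$. Let $R^{\rm non}(T)$ be the regret against the exact Oracle for this utility. Call an instance *well served* if $\max_Sp^t(S)\ge k/16$ in every round.

**Theorem 4** (Non-convex minimax regret). *Over well-served instances, the minimax value of $R^{\rm non}(T)$ is $\tilde\Theta(\epsilon_TT\sqrt{k/M})$.*

*Proof.* If $0\le y\le z\le k$ and $z\ge k/16$, then

$$
\frac{z-y}{2\sqrt k}\le\sqrt z-\sqrt y\le\frac{4(z-y)}{\sqrt k}.
$$

Hence $R(T)/2\le\sqrt{kM}\,R^{\rm non}(T)\le4R(T)$ on well-served instances. The instances of Section IV are well served, since $k'$ safe pairs yield at least $k'/4\ge k/16$ expected participants. Both bounds of Theorem 3 therefore carry over. □

## VII. Conclusion

We determined the minimax regret of deadline-based client selection up to logarithmic factors. Recording the arrival times of accepted updates shortens the learning time by a factor $1/\epsilon$. Listening for a further time $\epsilon$ after the deadline shortens it by another factor $\min\{\nu,\epsilon H\}$, and listening longer does not change the rate.

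Several questions remain. The logarithmic factors are not determined, and SACS needs the smoothness parameters. Our lower bound also uses connections whose availability is related to their latency laws. It does not decide whether the factor $\nu$ persists for i.i.d. network states, or for a common threshold with all arms always available, as in [12].

## Appendix A: Proof of Lemma 1

Given $N'$ clients and $M'$ ESs, numbered from $0$, and an integer $\omega'$ with $G\omega'\le M'$, put

$$
D_\gamma=\big\{\big(n,\ (n+(\gamma-1)\omega'+j)\bmod M'\big):0\le n<N',\ 0\le j<\omega'\big\}.
$$

These sets are disjoint and have size $N'\omega'$. In each of them, a client has degree $\omega'$ and an ES has degree at most $\omega'\lceil N'/M'\rceil$.

*Case $N\ge2Mb$.* Let $k'=k=Mb$. Give each ES $b$ private clients; these form the safe pairs. Apply the construction to the other $N'=N-Mb\ge N/2$ clients, with $M'=M$ and $\omega'=\omega$.

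Then $|D_\gamma|\ge N\omega/2=\nu k/2$. Since $N'\le N-M$, the ES degrees are at most $\omega N/M=\nu b$. Any unused slot of an ES can be filled by a private client, which proves (c).

*Case $N<2Mb$.* Here $k>N/2$, so $2\le\nu<2\omega$. Hence $M\ge\omega\ge2$.

Use only $k'=N'=\lceil N/4\rceil$ clients. Reserve $\lceil M/2\rceil$ ESs, and give each of these clients its own slot on a reserved ES; these form the safe pairs. This is possible because $\lceil M/2\rceil b>N/4$. Apply the construction to the other $M'=\lfloor M/2\rfloor$ ESs, with $\omega'=\lfloor\omega/2\rfloor$. The integer $G\omega'$ is at most $M/2$, hence at most $M'$.

Then $|D_\gamma|\ge(N/4)(\omega/3)=\nu k/12$, and each client has degree at most $\omega'+1\le\omega$. Since $N'\le\lceil M/2\rceil b\le2M'b$, the ES degrees are at most $2b\omega'\le\nu b$. Any unused client can take its reserved slot, which proves (c). □

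## Appendix B: Proof of Lemma 2

*Smoothness in $s$.* Mixtures preserve the condition, so it suffices to consider the laws at the sites and the safe law. For $g>\epsilon$, their distribution functions are constant on $[0,1]$.

Otherwise, each level has mass $2\Delta$ and density at most $2\Delta/\delta$, apart from the atom at $0$. Let $z=s'-s>0$. If $z\le3\epsilon$, then $(s,s']$ overlaps at most two levels. Using $\delta\ge1/H$, its mass is at most

$$
\min\{4\Delta,\ 2\Delta z/\delta\}\le\epsilon(z/\delta)^\beta\le\epsilon H^\beta z^\beta=L_sz^\beta .
$$

If $z>3\epsilon$, the interval overlaps at most $z/(3\epsilon)+2\le z/\epsilon$ levels. Its mass is then at most $z/2\le L_sz^\beta$.

*Smoothness in $x$.* If $h=1$, the laws do not depend on $x$. Otherwise $\epsilon h^\alpha=L_x$. The distribution functions at any two sites differ by at most $2\Delta$. For $g>\epsilon$ this is immediate, and in the other cases it holds because they agree at all level boundaries. Linear interpolation therefore gives

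$$
|F_e(s\mid x)-F_e(s\mid x')|\le\epsilon\min\{1,h|x-x'|\}\le L_x|x-x'|^\alpha .\qquad\square
$$

## Appendix C: Proof of Lemma 3

Fix a phase $(\gamma,a,i,j)$. Write $Z_e=Z_{e,a,i}$ and $\mu=1/4+2\Delta i$. Call $e\in D_\gamma$ *good* if $Z_e=j$, and *bad* if $Z_e>j$. In this phase, bad, safe and good pairs participate with probabilities $\mu$, $\mu+\Delta$ and $\mu+2\Delta$, respectively.

*Step 1: decomposition over pairs.* Call a good pair *clean* if its client is in no other good pair and its ES is in fewer than $b$ other good pairs. The clean pairs form a feasible set.

Pairs are good independently, each with probability at most $q$. By Lemma 1(b), Markov's inequality and $\omega\le\nu$,

$$
\mathbb P(e\text{ is clean}\mid e\text{ is good})\ge1-\omega q-\nu q\ge3/4.\tag{5}
$$

By Lemma 1(c), the Oracle earns at least $k'(\mu+\Delta)+\Delta\cdot\#\{\text{clean pairs}\}$ per round. The policy earns at most

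$$
k'(\mu+\Delta)+\Delta\cdot\#\{\text{good pairs selected}\}-\Delta\cdot\#\{\text{bad pairs selected}\}.
$$

Let $n_e$ be the number of selections of $e$ in the first $w'$ rounds of the phase. Since $\mathbb P(Z_e=j\mid Z_e\ge j)=q$, the averaged regret is at least

$$
\Delta\sum_{e\in D_\gamma}\mathbb P(Z_e\ge j)\Big(\tfrac34qw'-q\,\mathbb E[n_e\mid\text{good}]+(1-q)\,\mathbb E[n_e\mid\text{bad}]\Big).\tag{6}
$$

*Step 2: information about one pair.* Fix $e$ and condition on all $Z$-variables other than $Z_e$. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the whole history through these $w'$ rounds, given that $e$ is good and bad, respectively.

The available sets and contexts in this history are the same under both laws. Earlier feedback on $e$ either concerns another site or reveals nothing beyond the left endpoint of $I_{i,j}$, because $g\le\delta$. (For $g>\epsilon$, only the first possibility occurs.) Likewise, under $\mathbb P_0$ the feedback in the current phase does not depend on which value greater than $j$ is taken by $Z_e$.

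The two laws therefore differ only through the selections of $e$ in the current phase. We bound the divergence contributed by one such selection.

For acknowledgements, and for $g>\epsilon$, the feedback is one bit. Its divergence is at most

$$
\frac{(2\Delta)^2}{(\mu+2\Delta)(1-\mu-2\Delta)}\le2\epsilon^2 .
$$

For timestamps with $g\le\epsilon$, the good law moves mass $2\Delta$ from the outcome "not observed" to $I_{i,j}$, where the bad law has no mass. The divergence $\mathrm{KL}(\text{bad}\,\|\,\text{good})$ is

$$
(1-\mu)\ln\frac{1-\mu}{1-\mu-2\Delta}\le4\Delta=\epsilon .
$$

In all cases, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\chi\,\mathbb E_0n_e$.

*Step 3: testing or missing.* We claim that

$$
-q\,\mathbb E_1n_e+(1-q)\,\mathbb E_0n_e\ge-qw'/4.\tag{7}
$$

If $\mathbb E_0n_e\ge qw'$, the left side is at least $-q^2w'$, and (7) follows from $q\le1/16$.

Otherwise, the divergence is at most $\chi qw\le1/16$. Pinsker's inequality then gives

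$$
\mathbb E_1n_e\le qw'+w'/\sqrt{32}\le w'/4,
$$

which again proves (7).

Average (7) over the other $Z$-variables and substitute it into (6). Since $\mathbb P(Z_e\ge j)\ge1-Pq\ge7/8$, the regret is at least

$$
\frac\epsilon4\cdot\frac{\nu k}{12}\cdot\frac78\cdot\frac{w'}{16\nu}=\frac{7\epsilon kw'}{6144}\ge\frac{\epsilon kw'}{1000}.\qquad\square
$$

## Appendix D: Proof of Theorem 1

The phases have total length $G\lfloor h\rfloor KPw$. We use $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $M/\omega=\kappa/\nu$. For acknowledgements, and for timestamps with $g\le\epsilon$, the length is at least

$$
\frac{\kappa}{2\nu}\cdot\frac h2\cdot\frac1{6\epsilon}\cdot\frac{\Lambda_g}2\cdot\frac{\nu}{4\chi}=\frac{\kappa h\Lambda_g}{192\,\epsilon\chi}\ge\frac{T_\bullet(\epsilon)}{384}.
$$

For $g>\epsilon$, it is at least $\frac{\kappa}{2\nu}\cdot\frac h2\cdot\frac{\nu}{8\epsilon^2}=T_g(\epsilon)/32$.

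Regret is nonnegative in every round. By Lemma 3, the regret averaged over $Z$ is at least

$$
\frac{\epsilon k}{1000}\min\{T,\ T_\bullet(\epsilon)/384\}.
$$

Some realization of $Z$ attains at least this average, and it is a valid instance by Lemmas 1 and 2. This proves the first claim.

For the second claim we use the classical binary-search sequence for thresholds [19]. Make $D_0\cup D_1$ available in every round, and let safe pairs participate with probability $1/2$ at every slack. Draw independent fair bits $\xi_1,\dots,\xi_T$. Give every risky pair the constant upload time $U$, and use the slack $s_t$ in round $t$, where

$$
U=\sum_{i\le T}\xi_i2^{-i}+2^{-T-1},\qquad s_t=\sum_{i<t}\xi_i2^{-i}+2^{-t}.
$$

Then $U\le s_t$ exactly when $\xi_t=0$. With acknowledgements, $\xi_t$ is independent of everything seen before the selection in round $t$. The policy therefore earns at most $k'/2$ per round in expectation.

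By (5) with $j=1$, the set $D_1$ has a feasible subset of size at least $\frac34q|D_1|\ge k/128$. By using this subset when $\xi_t=0$, the Oracle earns at least $k'/2+k/512$ per round in expectation. □

## Appendix E: Proof of Lemma 4

Drop the index $t$, and let $S^*$ be an optimal set. All marginals in (4) are positive at the maximizer. First-order optimality in the direction of $S^*$ gives

$$
\sum_{e\in S^*}\Big(\theta_e+\frac\lambda{\pi_e}\Big)\le\sum_e\pi_e\theta_e+\lambda|A|.
$$

Put $u_e=(p_e-\theta_e-4\ell\epsilon)_+$. By the arithmetic-geometric mean inequality,

$$
p_e\le\theta_e+4\ell\epsilon+\frac\lambda{\pi_e}+\frac{\pi_eu_e^2}{4\lambda}.
$$

Sum this over $S^*$ and subtract $\sum_e\pi_ep_e$. The claim follows from $|S^*|\le k$ and $\lambda|A|\le\lambda\nu k=\ell\epsilon k$. □

## Appendix F: Proof of Lemma 5

Fix an instance and a unit. Let $F$ be the law of its pair at a fixed point of its interval. Any two distribution functions in the unit differ by at most $\epsilon$ on $[0,1]$. Rounding a slack down to $\Gamma_H$ changes each of them by at most $\epsilon$.

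We write $\sum_{\rm sel}$ for a sum over the rounds in which the unit is selected. Since $NM\ge2$, we have $\ell\ge2+\log_2T\ge1+\ln T$.

**Step 1: concentration.** Let $Y$ be a sum of fewer than $T$ adapted binary variables, and let $Q$ be the sum of their conditional means. We claim that

$$
\mathbb P\big(|\sqrt Y-\sqrt Q|>\sqrt\ell\big)\le2Te^{-\ell}.\tag{8}
$$

Iterated conditioning gives $\mathbb E\exp(zY-(e^z-1)Q)\le1$ for every real $z$. Fix an integer $c\ge1$. Put $a=(\sqrt c+\sqrt\ell)^2$ and $z=\ln(c/a)$. On the event $\{Y=c,\ Q\ge a\}$, the exponent is at least

$$
c\ln(c/a)-c+a\ge(\sqrt c-\sqrt a)^2=\ell .
$$

This event therefore has probability at most $e^{-\ell}$. For $c>\ell$, the same argument applies to $\{Y=c,\ Q\le a\}$ with $a=(\sqrt c-\sqrt\ell)^2$. For $c=0$, let $z\to-\infty$. Summing over $c$ proves (8).

Under Rules 1 and 2, a layer in round $t$ has the form $[0,c]$ or $(a,c]$. Here $a$ is an earlier window, and $c$ is an earlier window or $\sigma_t$. The contexts are fixed in advance, so each available pair has a deterministic list of at most $T^2$ candidate layers. For each candidate $W$, apply (8) to the variables

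$$
\mathbf 1\{\text{the unit is selected in round }i,\ v_i\ge c,\ U_i\in W\},\qquad i<t,
$$

conditioning each on the past and on the selection in round $i$. Under Rule 3, apply (8) to the successful selections with rounded slack $\sigma_t$.

Let $\mathcal E_t$ be the event that none of these deviations occurs for any available pair. Then

$$
\mathbb P(\mathcal E_t^c)\le2NMT^3e^{-\ell}\le1/T.
$$

On $\mathcal E_t$, every use of (2) in round $t$ satisfies $|\sqrt{\hat p}-\sqrt{\bar p}|\le\sqrt{\ell/r}$, where $\bar p$ is the average conditional mean of the $r$ observations. Consequently,

$$
\bar p-4\sqrt{\ell\bar p/r}\le\mathrm{lo}\le\bar p\le\mathrm{up}\le\bar p+4\sqrt{\ell\bar p/r}+4\ell/r.\tag{9}
$$

Under Rule 4, let $\mathcal E_t$ be the sure event.

**Step 2: the layered estimator.** Define

$$
V_t=\int_{[0,\sigma_t]}\frac{dF(u)}{C_t(u)+1}.
$$

A selection in round $t$ increments $C_t(u)$ for every $u\le\sigma_t$. Summing a harmonic series for each $u$ gives

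$$
\sum\nolimits_{\rm sel}V_t\le1+\ln T\le\ell.\tag{10}
$$

Now work on $\mathcal E_t$. For a nonempty layer $W_j$, let $f_j$ be its $F$-mass, and let $V_{t,j}$ be its contribution to $V_t$. Since $W_j$ is an interval, $|\bar p_j-f_j|\le2\epsilon$. Since $C_t(u)+1\le2r_j$ on $W_j$, we also have $f_j/r_j\le2V_{t,j}$.

We claim that

$$
-2\epsilon\le f_j-\mathrm{lo}_j\le2\epsilon+8\sqrt{\ell V_{t,j}}.
$$

The left inequality follows from (9). The right one is trivial if $f_j\le2\epsilon$. Otherwise $\bar p_j\le2f_j$, and it follows from (9).

The part of $[0,\sigma_t]$ where $C_t=0$ has $F$-mass equal to its contribution to $V_t$, hence at most the square root of that contribution. Including this part, there are at most $\ell$ pieces. The Cauchy–Schwarz inequality gives

$$
-2\ell\epsilon\le F(\sigma_t)-\mathrm{Lo}_t\le2\ell\epsilon+8\ell\sqrt{V_t}.\tag{11}
$$

Similarly, (9) and $4\sqrt{2\epsilon\ell/r_j}\le4\epsilon+2\ell/r_j$ give

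$$
-2\epsilon\le\mathrm{up}_j-f_j\le6\epsilon+8\sqrt{\ell V_{t,j}}+6\ell/r_j .
$$

If $C_t(\sigma_t)\ge1$, the layer containing $\sigma_t$ has the smallest index. Since $r_j\ge2^j$, it follows that $\sum_j1/r_j\le4/(C_t(\sigma_t)+1)$. Therefore

$$
-2\ell\epsilon\le\mathrm{Up}_t-F(\sigma_t)\le6\ell\epsilon+8\ell\sqrt{V_t}+\frac{24\ell}{C_t(\sigma_t)+1}.\tag{12}
$$

This also holds when $C_t(\sigma_t)=0$, since then $\mathrm{Up}_t=1$.

**Step 3: Rule 1.** Here $|p_t-F(\sigma_t)|\le\epsilon$. By (11), on $\mathcal E_t$,

$$
\psi^t\le3\ell\epsilon+\frac{64\ell^2V_t}{4\lambda}=3\ell\epsilon+\frac{16\ell\nu V_t}{\epsilon}.
$$

By (10), the expected total is at most $3\ell\epsilon m+16\ell^2\Lambda_g/\epsilon$.

**Step 4: Rule 2.** Here $|p_t-F(\sigma_t)|\le2\epsilon$. By (12), the quadratic part of $\psi^t$ vanishes on $\mathcal E_t$. Using $2\sqrt{V_t}\le\epsilon+V_t/\epsilon$, we obtain

$$
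\psi^t\le12\ell\epsilon+\frac{4\ell V_t}{\epsilon}+\frac{24\ell}{C_t(\sigma_t)+1}.
$$

The counter $C_t(\sigma_t)$ is at least the number of earlier selections with the same window. There are at most $3J$ windows, so

$$
\sum\nolimits_{\rm sel}\frac1{C_t(\sigma_t)+1}\le3J\ell.
$$

Since $J\le\Lambda_g/\epsilon$, the expected total is at most $12\ell\epsilon m+76\ell^2\Lambda_g/\epsilon$.

**Step 5: Rule 3.** Let $r$ be the number of earlier selections with the same rounded slack. Their participation probabilities are within $2\epsilon$ of $p_t$. By (9), on $\mathcal E_t$ the quadratic part of $\psi^t$ vanishes, and for $r\ge1$,

$$
\psi^t\le2\epsilon+4\sqrt{\ell/r}+\frac{4\ell}{r}\le4\epsilon+\frac{6\ell}{\epsilon(r+1)}.
$$

The last bound also holds for $r=0$. There are at most $3H=3\Lambda_0/\epsilon$ grid points. Summing a harmonic series at each of them, the expected total is at most $4\epsilon m+18\ell^2\Lambda_0/\epsilon^2$.

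**Step 6: Rule 4.** A member of $\mathcal G$ is determined by the first grid point, if any, at which it reaches each positive multiple of $\epsilon$. Since $H\ge4$,

$$
\ln|\mathcal G|\le\epsilon^{-1}\ln(H+3)\le2\epsilon^{-1}\ln H .
$$

Let $f^*\in\mathcal G$ be $(F-\epsilon)_+$ rounded down to a multiple of $\epsilon$. Then

$$
f^*(\sigma_t)\le p_t\le f^*(\sigma_t)+4\epsilon.
$$

Put $u_t=(f^*(\sigma_t)-\theta_t)_+$. Since $\lambda\ge\eta$,

$$
\psi^t\le\theta_t-p_t+\frac{u_t^2}{2\eta}.\tag{13}
$$

Because $\eta\le1/8$, both $(f(\sigma_t)-\theta_t)_+$ and $|X_t-\theta_t|$ are at most $9/8$. Every update factor is therefore at least $1/2$.

By (3), a selection multiplies the total weight by $1+\eta(X_t-\theta_t)/4$. The final weight of $f^*$ is at most the final total weight, so

$$
\sum\nolimits_{\rm sel}\ln\Big(1+\frac{u_t(X_t-\theta_t)}4\Big)\le\ln|\mathcal G|+\frac\eta4\sum\nolimits_{\rm sel}(X_t-\theta_t).
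$$

We have $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, and $u_t(p_t-\theta_t)\ge u_t^2$. Conditionally on the past and the selection, each summand on the left thus has mean at least

$$
\frac{u_t^2}{4}-\Big(\frac98\Big)^2\frac{u_t^2}{16}\ge\frac{u_t^2}8.
$$

Taking expectations, multiplying by $4/\eta$ and using (13), we get

$$
\mathbb E\sum\nolimits_{\rm sel}\psi^t\le\frac{4\ln|\mathcal G|}{\eta}\le\frac{8\Lambda_0\ln H}{\epsilon^2}.
$$

Finally, $\epsilon T_\bullet(\epsilon)/(\kappa h)$ equals $\Lambda_g/\epsilon$ for timestamps and $\Lambda_0/\epsilon^2$ for acknowledgements. Steps 3–6 therefore prove the lemma under all four rules. □
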